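# A sharp eigenvalue bound for the simplex structure of Perron eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perron cluster analysis assumes that the rows of the dominant eigenvector matrix of a reversible Markov chain nearly lie in a simplex spanned by $s$ of them. We determine, to first order, how large the deviation can be in terms of the eigenvalues. Put $\theta=1-\prod_{j>s}(\lambda_s-\lambda_j)/(1-\lambda_j)$. For the simplex of largest volume, the negative barycentric coordinates of every row have total size at most $\theta+O(\theta^2)$. The implied constant is absolute. In particular it does not depend on the number of states, the number of clusters or the stationary distribution. No pure states or block structure are assumed. For every $s\ge3$ the leading constant $1$ is optimal. We also give a linear program with a fully explicit error bound, and a version for bipartite graphs.

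**Keywords:** Perron cluster analysis, stochastic matrices, simplex structure, maximal volume

**MSC:** 62H30, 65F15, 60J10

## 1 Introduction – How far are eigenvector data from a simplex?

**Perron cluster analysis.** Let $T$ be a reversible stochastic $(n,n)$-matrix, so that $w(x)T(x,y)=w(y)T(y,x)$ for a positive probability vector $w$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and fix $s<n$ with $\lambda_s>\lambda_{s+1}$. The $(n,s)$-matrix $X$ contains the first $s$ eigenvectors. We take them orthonormal for $\langle f,g\rangle=\sum_x w(x)f(x)g(x)$, with first column $\mathbb 1$, and denote their span by $E$. Rows and columns are written in MatLab notation.

Weber [17] observed that the rows of $X$ tend to fill a simplex whose vertices are themselves rows. Clustering then reduces to choosing representative states $\pi=(\pi_1,\dots,\pi_s)$ and computing the barycentric coordinates
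$$\chi=X\,X(\pi,:)^{-1}.$$

**Measuring the deviation.** The rows of $\chi$ sum to $1$, but they may have negative entries. We define the *defect*
$$\delta(\pi)=\max_x\sum_{j=1}^s\max\{-\chi(x,j),0\}.$$
It dominates the indicator $-\min\chi$ used in [17]. It also controls the eigenvectors entry by entry. If $\alpha(x,:)$ is the positive part of $\chi(x,:)$, rescaled to have sum $1$, then for every state $x$ and every $f\in E$,
$$\Big|f(x)-\sum_j\alpha(x,j)f(\pi_j)\Big|\le\delta(\pi)\,(\max f-\min f).\tag{1}$$
A *fuzzy clustering* is a nonnegative $(n,s)$-matrix with row sums $1$.

**Earlier results.** The main result of [17], Lemma 2.2 with equation (13), concerns an $\epsilon$-perturbation of a block diagonal matrix. Each block must contain a *pure* state, from which the block cannot be left in one step. The asserted deviation is $O(\epsilon^2)$. The proof uses a perturbation result of Deuflhard and Weber [5] that was later corrected by Kube and Deuflhard [9]. Example 2.10 shows that the second order simplex statement itself fails. What remains is $O(\epsilon)$, with a constant depending on the chain.

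Gaveau and Schulman [6] derive a simplex structure from a uniform bound on the fast modes and a separation hypothesis on the extreme points. Their constants depend on $s$ and on the geometry. Bovier et al. [3] describe the eigenvectors when a suitable set of metastable states is given.

Davies [4] obtains metastable sets from a spectral gap, and Li [13] obtains $s$ sets of small conductance from $\lambda_s$ with optimal dependence on $s$. The structure theorems of [16, 14] compare eigenvectors with the characteristic vectors of a good partition. They are mean square estimates and do not control states of small weight.

The closest uniform result is Kitaev's [8]. It factors an almost idempotent channel approximately through an algebra, with an error linear in the idempotency defect and a universal constant; see also [12]. Reversibility is not needed there. However, the hypothesis is a bound in the completely bounded norm, which for matrices is the maximal row sum norm. It is not a condition on eigenvalues, and the constant is not determined.

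**The new bound.** For $l\le s$ put
$$\theta_l=1-\prod_{j>s}\frac{\lambda_l-\lambda_j}{1-\lambda_j}\ \le\ (1-\lambda_l)\sum_{j>s}\frac1{1-\lambda_j}.\tag{2}$$
Then $0=\theta_1\le\dots\le\theta_s<1$. We prove that, for small $\theta_s$, the rows of maximal volume satisfy
$$\delta(\pi)\le\theta_s+O(\theta_s^2)$$
with absolute constants. Conversely, let $s\ge3$ and prescribe positive eigenvalues $\lambda_s,\dots,\lambda_n$ with $\theta_s\le1/2$. There are chains approaching these eigenvalues for which every choice of $\pi$ has defect at least $\theta_s/(1-\theta_s)-o(1)$. So the worst possible defect is $\theta_s+O(\theta_s^2)$.

**Outline of this paper.** The upper bound is Theorem 2.6 with Corollary 2.7. Section 2.2 transfers it to bipartite graphs, and Section 2.3 contains the lower bounds. Section 3 shows how to compute representatives.

Throughout, $\|\cdot\|$ is the maximal absolute row sum of a matrix, and every constant implied by $O(\cdot)$ is absolute.

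## 2 Stochastic matrices of low rank and simplex structures

### 2.1 Reversible transition matrix

We first replace $T$ by a stochastic matrix of rank $s$ with range $E$. We then find $s$ almost invariant sets of this matrix, which give a defect of the right order. A final argument removes the large constant lost in constructing the sets.

#### 2.1.1 Removing the fast eigenvalues

**Definition 2.1 (filter).** *Let $0\le\theta<1$. A $\theta$-filter is a stochastic matrix $M$ that is reversible with respect to $w$, has range $E$, and has all its nonzero eigenvalues in $[1-\theta,1]$.*

We use the following theorem of Micchelli and Willoughby [15, Theorem 3.2]; see also [2, Section 5].

> If $S$ is a symmetric, entrywise nonnegative matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then $\prod_{j>s}(S-\lambda_jI)$ is entrywise nonnegative for every $s$.

Avena et al. [1] have already applied this product to metastability.

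**Lemma 2.2.**

*(a) The matrix $M=\prod_{j>s}(T-\lambda_jI)/(1-\lambda_j)$ is a $\theta_s$-filter. Its nonzero eigenvalues are $1-\theta_1,\dots,1-\theta_s$.*

*(b) Let $\gamma=(1-\lambda_s)/(1-\lambda_{s+1})>0$, let $w_{\min}=\min_x w(x)$, and put*
$$\theta_w=\gamma\log\frac{e}{\gamma\,w_{\min}}.$$
*If $\theta_w<1$, then a $\theta_w$-filter exists.*

**Proof.** (a) A positive diagonal similarity turns $T$ into a symmetric nonnegative matrix, so $M\ge0$. The other properties follow by applying $M$ to the eigenvectors of $T$.

(b) Let $P$ be the orthogonal projection onto $E$. Choose $t>0$ with $e^{-t(1-\lambda_{s+1})}=\gamma w_{\min}$, and put
$$M=\frac{e^{t(T-I)}P+\gamma\,\mathbb 1w^T}{1+\gamma}.$$
The operator $e^{t(T-I)}(I-P)$ has norm $\gamma w_{\min}$ for the weighted inner product. Hence its $(x,y)$-entry has modulus at most $\gamma w_{\min}\sqrt{w(y)/w(x)}\le\gamma w(y)$. Since $e^{t(T-I)}\ge0$, we get $M\ge0$.

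Moreover, $M$ is reversible, fixes $\mathbb 1$ and vanishes on $E^\perp$. Its eigenvalue on $X(:,l)$, for $2\le l\le s$, is
$$\frac{e^{-t(1-\lambda_l)}}{1+\gamma}\ge1-t(1-\lambda_s)-\gamma=1-\theta_w.\qquad\square$$

Sections 2.1.2 and 2.1.3 use only the filter, and not $T$.

#### 2.1.2 Almost invariant sets of a filter

Let $M$ be a $\theta$-filter with $\theta>0$. Define the symmetric flow $J(x,y)=w(x)M(x,y)$ and
$$Q(f)=\langle f,(I-M)f\rangle=\sum_{x<y}J(x,y)\,(f(x)-f(y))^2.$$
Then
$$Q(f)\le\theta\,\langle f,f\rangle\qquad(f\in E).\tag{3}$$
For a set $C$, the number $Q(C):=Q(\mathbb 1_C)$ is the flow from $C$ to its complement. We call a nonempty set *$a$-invariant* if $Q(C)\le a\,w(C)$.

The next two lemmas are auxiliary. The first improves sets by smoothing and thresholding, an idea used by Kun [10, Lemma 8 and Corollary 9]. The second adds a set, starting from the level set argument behind Cheeger's inequality. Alternating extension with error reduction, so that errors do not accumulate, is the strategy of Kitaev [8].

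**Lemma 2.3.** *If there are $k$ disjoint $a$-invariant sets and $a\le1/16$, then there are $k$ disjoint $16\sqrt{\theta a}$-invariant sets.*

**Proof.** Let $C$ be one of the sets and put $u=M\mathbb 1_C\in E$. Then $0\le u\le1$, and $Q(u)\le\theta w(C)$ by (3). Also
$$\sum_{x\in C}w(x)(1-u(x))=\sum_{x\notin C}w(x)u(x)=Q(C).$$
Thus the set $Z=\{|u-\mathbb 1_C|>1/4\}$ satisfies $w(Z\cap C)\le4a\,w(C)$ and $w(Z)\le8a\,w(C)$.

Let $g$ be $u$ truncated to the interval $[1/2,3/4]$. A pair with $g(x)\ne g(y)$ either meets $Z$ or crosses the boundary of $C$. Such pairs therefore carry a total flow of at most $9a\,w(C)$. By the Cauchy–Schwarz inequality,
$$\int_{1/2}^{3/4}Q(\{u>t\})\,dt=\sum_{x<y}J(x,y)\,|g(x)-g(y)|\le3\sqrt{\theta a}\;w(C).$$
So for some $t\in[1/2,3/4)$ the set $C'=\{u>t\}$ has $Q(C')\le12\sqrt{\theta a}\,w(C)$. It contains $C\setminus Z$, and hence $w(C')\ge\frac34w(C)$.

The vectors $u$ belonging to the $k$ sets have sum at most $\mathbb 1$. Since $u>1/2$ on $C'$, the new sets are disjoint. $\square$

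**Lemma 2.4.** *Put $h=\sqrt{2\theta}$. If $0\le k<s$ and $C_1,\dots,C_k$ are disjoint $h$-invariant sets, then there are $k+1$ disjoint $24h$-invariant sets.*

**Proof.** Since $k<\dim E$, there is an $f\in E$ with $\langle f,f\rangle=1$ and $\langle f,\mathbb 1_{C_j}\rangle=0$ for all $j$. Put $S_t=\{f>t\}$ for $t>0$ and $S_t=\{f<t\}$ for $t<0$. We integrate over $\mathbb R$ against $d\mu=2|t|\,dt$. Then $\int w(S_t)\,d\mu=1$, and by Cauchy–Schwarz and (3),
$$\int Q(S_t)\,d\mu\le\sum_{x<y}J(x,y)\,|f(x)-f(y)|\,(|f(x)|+|f(y)|)\le h.$$

Let $U_t$ be the union of those $C_j$ with $w(S_t\cap C_j)>\frac34w(C_j)$. Let $v_j$ be the weighted mean of $f^2$ on $C_j$. As $f$ has mean zero there, Cantelli's inequality gives
$$\frac{w(S_t\cap C_j)}{w(C_j)}\le\frac{v_j}{v_j+t^2}.$$
So $C_j\subset U_t$ requires $t^2<v_j/3$. For fixed $j$ it occurs for at most one sign of $t$, because level sets of opposite signs are disjoint. Therefore
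$$\int w(U_t)\,d\mu\le\tfrac13\sum_jw(C_j)v_j\le\tfrac13.$$
Since $1>\frac12+\frac13$, there is a $t$ for which $S=S_t$ and $U=U_t$ satisfy
$$w(S)>\tfrac32\,w(U)+\frac{Q(S)}{3h}.\tag{4}$$

Let $q_j$ be the flow between $C_j\cap S$ and $C_j\setminus S$, so that $\sum_jq_j\le Q(S)$. Call $C_j$ *protected* if $C_j\subset U$ or $q_j>5h\,w(C_j)$. By (4), the union $V$ of the protected sets satisfies
$$w(V)\le w(U)+\frac{Q(S)}{5h}\le\tfrac23\,w(S).$$
The new family consists of the following disjoint sets.

- Each protected $C_j$ is kept unchanged.
- Each other $C_j$ is replaced by $C_j\setminus S$. This set has weight at least $w(C_j)/4$ and outflow at most $Q(C_j)+q_j\le6h\,w(C_j)$.
- The set $S\setminus V$ is added. It has weight at least $w(S)/3>0$. By (4), its outflow is at most $Q(S)+h\,w(V)\le\frac{11}3h\,w(S)$.

All of them are $24h$-invariant. $\square$

**Iteration.** Let $\theta\le10^{-6}$, so that $512\theta\le h$ and $24h\le1/16$. Suppose we have $k<s$ disjoint $512\theta$-invariant sets. Lemma 2.4 gives $k+1$ sets that are $24h$-invariant. If we write $a=256\theta r$, each application of Lemma 2.3 replaces $r$ by $\sqrt r$. After $O(\log\log(1/\theta))$ applications all $k+1$ sets are $512\theta$-invariant. Starting from $k=0$, we obtain disjoint nonempty sets $C_1,\dots,C_s$ with
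$$Q(C_j)\le\eta\,w(C_j),\qquad\eta:=512\,\theta.\tag{5}$$

#### 2.1.3 Simplex structure with the optimal constant

A nonnegative basis of $E$ whose vectors nearly reach the value $1$ forces a small defect.

**Lemma 2.5.** *Let $Y$ be a nonnegative $(n,s)$-matrix with columns in $E$ and row sums at most $1$. Suppose that $Y(\pi_j,j)\ge1-a$ for all $j$, where $a<1/2$. Then $B=Y(\pi,:)$ satisfies $\|B-I\|\le2a$, the columns of $Y$ form a basis of $E$, and*
$$\chi=YB^{-1},\qquad\delta(\pi)\le\frac{a}{1-2a}.$$

**Proof.** The off-diagonal entries in each row of $B$ sum to at most $a$. Hence $\|B-I\|\le2a$ and $\|B^{-1}\|\le1/(1-2a)$. Writing $Y=XR$ gives $B=X(\pi,:)R$. Both factors are therefore invertible, and $YB^{-1}=\chi$. Finally, the rows of $\chi$ sum to $1$, so
$$1+2\delta(\pi)=\|\chi\|\le\frac1{1-2a}.\qquad\square$$

**Theorem 2.6.** *There are absolute constants $\theta_0>0$ and $\kappa$ with the following property. Suppose that a $\theta$-filter exists with $\theta\le\theta_0$, and let $\pi$ maximize $|\det X(\pi,:)|$. Then*
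$$\delta(\pi)\le\theta+\kappa\theta^2.$$
*Moreover, there is a fuzzy clustering $\psi$ with columns in $E$ such that $\psi(\pi_j,j)\ge1-\theta-\kappa\theta^2$ for every $j$.*

**Proof.** We may assume $\theta>0$. Indeed, a $0$-filter is a $\theta$-filter for all small $\theta>0$, so in that case we obtain $\delta(\pi)=0$ and can take $\psi=\chi$.

Let $M$ be the filter, take the sets in (5), and put $Y(:,j)=M\mathbb 1_{C_j}$. The matrix $Y$ is nonnegative with row sums at most $1$. The weighted mean of $Y(:,j)$ on $C_j$ is at least $1-\eta$. So a state $p_j$ maximizing $Y(:,j)$ has $Y(p_j,j)\ge1-\eta$. By Lemma 2.5 the columns of $Y$ form a basis of $E$. Hence $\pi$ also maximizes $|\det Y(\pi,:)|$.

*Step 1: locating the vertices.* We claim that, after reordering $\pi$,
$$Y(\pi_j,j)\ge1-8\eta\qquad(j=1,\dots,s).\tag{6}$$
Let $G$ be the set of indices $j$ for which some state $x$ of $\pi$ has $Y(x,j)\ge1-8\eta$. Since $8\eta\le1/4$, different indices need different states. We may therefore call this state $\pi_j$. Suppose that the complement $H$ of $G$ is nonempty.

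The matrix $K=Y(\pi_G,G)^{-1}Y(\pi_G,H)$ satisfies $\|K\|\le8\eta/(1-16\eta)\le1/2$. For a row $y=(y_G,y_H)$ of $Y$ put $y'=y_H-y_GK$, with $y'=y$ if $G$ is empty. By block elimination, $\det Y(\pi,:)$ equals $\det Y(\pi_G,G)$ times the determinant of the rows $Y(\pi_i,:)'$, $i\in H$.

Compare this with the choice of $p_i$ in place of $\pi_i$ for all $i\in H$. We have $\|Y(p_i,:)'-e_i\|_1\le2\eta$. All eigenvalues of the matrix with these rows have modulus at least $1-2\eta$, so its determinant has modulus at least $(1-2\eta)^{|H|}$. By the maximality of $\pi$ and Hadamard's inequality, some row $y=Y(\pi_i,:)$ with $i\in H$ has $\|y'\|_2\ge1-2\eta$. For this row,
$$1-2\eta\le\|y'\|_1\le\|y_H\|_1+\tfrac12\|y_G\|_1\le1-\tfrac12\|y_G\|_1.$$
Thus $\|y_G\|_1\le4\eta$, and so $\|y_H\|_2\ge1-4\eta$. As $y_H$ is nonnegative with sum at most $1$, its largest entry is at least $\|y_H\|_2^2\ge1-8\eta$. This places an index of $H$ in $G$, a contradiction.

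So (6) holds. Lemma 2.5 now gives
$$B:=Y(\pi,:)=I+O(\theta),\qquad\delta:=\delta(\pi)=O(\theta).\tag{7}$$
By Cramer's rule and maximality, we also have the familiar property of maximal volume submatrices (cf. [7]):
$$\chi(x,j)\le1\qquad\text{for all }x,j.\tag{8}$$

*Step 2: the loss at a vertex under $M$.* Define the $(s,s)$-matrix $N$ by $(I-M)Y=YN$. For $r=1,2$ put
$$F_r(i,j)=\frac{\langle\mathbb 1_{C_i},M^r\mathbb 1_{C_j}\rangle}{w(C_i)}.$$
These matrices are nonnegative with row sums at most $1$. Their diagonal entries are at least $1-r\eta$, by (5) and because $1-m^2\le2(1-m)$ for each eigenvalue $m$ of $M$. Hence $F_r=I+O(\theta)$.

Averaging $(I-M)Y=YN$ over each $C_i$ gives $F_1-F_2=F_1N$. Since $\chi=YB^{-1}$, it follows that
$$I-(M\chi)(\pi,:)=BNB^{-1}=BF_1^{-1}(F_1-F_2)B^{-1}=F_1-F_2+O(\theta^2).$$
The diagonal entries of $F_1-F_2$ are Rayleigh quotients of $M-M^2$. Every eigenvalue of $M-M^2$ is at most $\theta$. Therefore
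$$1-(M\chi)(\pi_j,j)\le\theta+O(\theta^2).\tag{9}$$
The constant $512$ now appears only in the second order term.

*Step 3: a better nonnegative basis.* Define
$$\varphi(x,j)=\frac{\max\{\chi(x,j)-\delta,\,0\}}{1-\delta}.$$
Every row of $\varphi$ has sum at most $1$. For a row with at most one nonzero entry this follows from (8). Otherwise we use that the positive entries of $\chi(x,:)$ sum to at most $1+\delta$, and that $\delta$ is subtracted at least twice.

Increase the first column of $\varphi$ until all row sums equal $1$, and put $\psi=M\varphi$. This is a fuzzy clustering with columns in $E$. Entrywise we have $\varphi\ge(\chi-\delta)/(1-\delta)$. So (7) and (9) give
$$1-\psi(\pi_j,j)\le\frac{1-(M\chi)(\pi_j,j)}{1-\delta}\le\theta+O(\theta^2).$$
Applying Lemma 2.5 to $\psi$ yields $\delta\le\theta+O(\theta^2)$. $\square$

#### 2.1.4 Eigenvalues as an a priori criterion

Lemma 2.2 and Theorem 2.6 combine as follows.

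**Corollary 2.7.** *Let $T$ be reversible with $\lambda_s>\lambda_{s+1}$. Put $\theta=\min\{\theta_s,\theta_w\}$, with $\theta=0$ if $\lambda_s=1$. If $\theta\le\theta_0$, then the rows of $X$ of maximal volume satisfy*
$$-\min\chi\le\delta(\pi)\le\theta+\kappa\theta^2.$$

A proposed number of clusters can thus be certified before any eigenvector is computed. The number $\theta_s$ uses the eigenvalues only. The number $\theta_w$ is meant for large state spaces, since it needs just $\lambda_s$, $\lambda_{s+1}$ and a lower bound on $w_{\min}$.

For an $\epsilon$-perturbation of $s$ irreducible blocks, (2) gives $\theta_s=O(\epsilon)$. Together with (1), this is a valid replacement for equation (13) of [17], and it requires no pure states.

### 2.2 Weighted bipartite graph

Let $A$ be a nonnegative $(n,m)$-matrix, $n\ge m>s$, without zero rows or columns. Let $D_1$ and $D_2$ be the diagonal matrices of its row and column sums. Denote the singular values of $D_1^{-1/2}AD_2^{-1/2}$ by $1=\sigma_1\ge\dots\ge\sigma_m$, and its first $s$ left and right singular vectors by $U$ and $V$. The exact result in [17] assumes $\operatorname{rank}A=s$. The following complement allows any rank.

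**Corollary 2.8.** *Let $\sigma_s>\sigma_{s+1}$, and put*
$$\rho=\prod_{j=s+1}^m\frac{\sigma_s^2-\sigma_j^2}{1-\sigma_j^2}.$$
*The conclusions of Theorem 2.6 hold for $D_2^{-1/2}V$ with $\theta=1-\rho$, and for $D_1^{-1/2}U$ with $\theta=1-\sigma_s^2\rho$, whenever the respective $\theta$ is at most $\theta_0$.*

**Proof.** The matrices $K_1=D_1^{-1}A$ and $K_2=D_2^{-1}A^T$ are stochastic. The product $K_2K_1$ is reversible for the weights $D_2$. It has eigenvalues $\sigma_l^2$ and dominant eigenvectors $D_2^{-1/2}V$. Lemma 2.2(a) provides a $(1-\rho)$-filter $M$ for it.

The matrix $K_1MK_2$ is stochastic, reversible for the weights $D_1$, and of rank at most $s$. On $D_1^{-1/2}U(:,l)$ it has the eigenvalue $\sigma_l^2(1-\theta_l)\ge\sigma_s^2\rho>0$. It is therefore the required second filter. $\square$

### 2.3 Smaller error bounds are impossible

For $s\le2$ the rows of maximal volume always have defect zero. For larger $s$, the product in (2) cannot be avoided. Replacing $T$ by $(2I+T)/3$ changes neither $E$ nor $\theta_s$, so it suffices to consider positive eigenvalues.

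**Theorem 2.9.** *Let $3\le s<n$, and prescribe numbers $1>\lambda_s>\lambda_{s+1}\ge\dots\ge\lambda_n>0$ with $\theta_s\le1/2$. There are irreducible reversible stochastic matrices $T_\epsilon$ whose eigenvalues tend to $1,\lambda_s,\dots,\lambda_s,\lambda_{s+1},\dots,\lambda_n$ as $\epsilon\to0$, and for which*
$$\liminf_{\epsilon\to0}\ \min_\pi\,(-\min\chi)\ \ge\ \frac{\theta_s}{1-\theta_s}.$$
*Here $\pi$ ranges over all choices for which $X(\pi,:)$ is invertible.*

**Proof.** Define a lower triangular stochastic matrix $T_0$ as follows.

- State $1$ is absorbing.
- Each of the states $2,\dots,s$ stays with probability $\lambda_s$, and otherwise moves to $1$.
- State $s+1$ stays with probability $\lambda_{s+1}$, and otherwise moves to $2$ or $3$ with equal probabilities.
- Each state $j>s+1$ stays with probability $\lambda_j$, and otherwise moves to $j-1$.

For $y<x$ put $T_\epsilon(x,y)=T_0(x,y)$ and $T_\epsilon(y,x)=\epsilon^{x-y}T_0(x,y)$. Adjust the diagonal so that the rows sum to $1$. For small $\epsilon>0$ this matrix is stochastic, irreducible, and reversible for $w(x)\propto\epsilon^x$. It tends to $T_0$, which has the prescribed eigenvalues.

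The dominant invariant subspace $E_0$ of $T_0$ is spanned by $\mathbb 1$ and eigenvectors $f_2,\dots,f_s$ for $\lambda_s$. We choose $f_l$ to agree with the $l$-th unit vector on the states $1,\dots,s$. For $j>s$ the eigenvalue equation gives $f_l(j)=0$ if $l\ge4$, and
$$f_2(j)=f_3(j)=\frac{g_j}2,\qquad g_j=\prod_{i=s+1}^j\frac{1-\lambda_i}{\lambda_s-\lambda_i}.$$
Note that $1<g_j\le g_n=1/(1-\theta_s)\le2$.

Consider a choice $\pi$ for which the matrix $\chi$ of $E_0$ exists. It must contain the states $4,\dots,s$. It must also contain $2$ or $3$, because $f_2-f_3$ vanishes elsewhere. If it contains only one of these two, then $\pm(f_2-f_3)$ is a column of $\chi$, and $\chi$ has an entry $-1$.

If it contains both, let $z$ be its remaining state. The corresponding column of $\chi$ is $u/u(z)$, where $u=\mathbb 1-\sum_lf_l$. We have $u(1)=1$ and $u(j)=1-g_j$ for $j>s$. For $z>s$ the column contains $1/(1-g_z)\le-1$. For $z=1$ it contains $1-g_n=-\theta_s/(1-\theta_s)$. In all cases $-\min\chi\ge\theta_s/(1-\theta_s)$.

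Suppose the assertion failed along a sequence $\epsilon\to0$. We may keep $\pi$ fixed along this sequence. The matrices $\chi$ are bounded, since their entries are bounded below and their rows sum to $1$. The dominant spectral projections converge because $\lambda_s>\lambda_{s+1}$. A limit point of the matrices $\chi$ therefore has columns in $E_0$ and equals $I$ on $\pi$. This contradicts the bound just proved. $\square$

**The gap ratio alone is not enough.** Take $\lambda_{s+1}=\dots=\lambda_n$, so that $\theta_s=1-(1-\gamma)^{n-s}$. For any $0<\gamma\le1/4$ we can choose $n$ with $1/3\le\theta_s\le1/2$. Every choice of representatives then has $-\min\chi\ge1/2-o(1)$, however small $\gamma$ is.

Pure states do not make the deviation second order either.

**Example 2.10.** Let $L_0+\epsilon L_1$ be the Laplacian of the path $1,\dots,7$ with edge weights $1,\epsilon,1,1,\epsilon,1$. Put $T=I-(L_0+\epsilon L_1)/3$. The blocks are $C_1=\{1,2\}$, $C_2=\{3,4,5\}$ and $C_3=\{6,7\}$, and the states $1,4,7$ are pure.

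Choose any $\pi_j\in C_j$. The dominant subspace depends analytically on $\epsilon$, so $\chi(:,j)=\mathbb 1_{C_j}+\epsilon u_j+O(\epsilon^2)$. By invariance, $(L_0+\epsilon L_1)\chi=\chi\Gamma(\epsilon)$ for an analytic matrix $\Gamma$ with $\Gamma(0)=0$. Comparing first order terms shows that $L_0u_1+L_1\mathbb 1_{C_1}$ is constant on $C_2$. Summing over $C_2$ identifies the constant as $-1/3$. Hence
$$u_1(3)-u_1(4)=\tfrac23,\qquad u_1(5)-u_1(4)=-\tfrac13.$$
The same equations hold for $u_3$ with the states $3$ and $5$ exchanged. Both vectors vanish at $\pi_2$. If $\pi_2\in\{3,4\}$ then $u_1(5)\le-1/3$, and if $\pi_2=5$ then $u_3(3)=-1$. Thus
$$-\min\chi\ge\epsilon/3-O(\epsilon^2).$$

Now suppose all rows of $X$ were within $O(\epsilon^2)$ of the convex hull of three rows. As $\epsilon\to0$, the rows of the three blocks approach three affinely independent points, so one row would have to come from each block. Then $X(\pi,:)^{-1}$ would be bounded, and we would get $\min\chi\ge-O(\epsilon^2)$. This is a contradiction. So equation (13) of [17] does not hold as stated, and neither does Lemma 2.2 there, which implies it.

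## 3 Cluster algorithms

### 3.1 Search for the vertices without maximizing a determinant

Given a $\theta$-filter with $0<\theta\le\theta_0$, proceed as follows.

1. Construct the sets in (5) by Lemmas 2.3 and 2.4.
2. For each $j$, take a state $p_j$ maximizing $Y(:,j)=M\mathbb 1_{C_j}$.

Each application of the two lemmas needs only linear algebra and a search through $O(n)$ level sets per vector. There are $O(s\log\log(1/\theta))$ applications.

**Proposition 3.1.** *After adjusting the absolute constants, the conclusions of Theorem 2.6 also hold for $\pi=(p_1,\dots,p_s)$.*

**Proof.** Equations (6) and (7) hold directly, and Step 2 is unchanged. We need a substitute for (8). For a state $x$ put $t=Y(p_j,j)-Y(x,j)\ge0$. Then $\|Y(x,:)-Y(p_j,:)\|_1\le2t+2\eta$. We also have $\|B^{-1}-I\|\le4\eta\le1/2$. Therefore
$$\chi(x,j)-1=\big((Y(x,:)-Y(p_j,:))B^{-1}\big)(j)\le-t+4\eta(2t+2\eta)\le8\eta^2.$$
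In Step 3, use $\varphi=\max\{\chi-\delta-8\eta^2,0\}/(1-\delta)$. Its row sums are again at most $1$, and the estimate for $\psi$ changes by $O(\theta^2)$. $\square$

### 3.2 Fuzzy clustering by one linear program

The constants $\theta_0$ and $\kappa$ obtained above are far from practical. For a moderate number of clusters there is a fully explicit alternative. With $M$ from Lemma 2.2(a), solve
$$\text{maximize }\sum_yM(y,y)\,c(y)\quad\text{subject to}\quad Mc=\mathbb 1,\quad c\ge0.\tag{10}$$

**Theorem 3.2.** *Suppose $\Theta:=\theta_2+\dots+\theta_s<1$. Then every optimal vertex $c$ of (10) has exactly $s$ nonzero entries, say at $\pi_1,\dots,\pi_s$. The columns $\psi(:,j)=c(\pi_j)M(:,\pi_j)$ lie in $E$ and form a fuzzy clustering. Moreover,*
$$\sum_j\psi(\pi_j,j)\ge s-\Theta,\qquad\delta(\pi)\le\frac{\Theta}{1-\Theta}.$$

**Proof.** The feasible set is bounded, because $Mc=\mathbb 1$ implies $w^Tc=1$. It contains $c=\mathbb 1$, whose value is $\operatorname{tr}M=s-\Theta$. A vertex has $r\le\operatorname{rank}M=s$ nonzero entries.

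The constraints say that $\psi$ is nonnegative with row sums $1$. So $B=\psi(\pi,:)$ is a stochastic $(r,r)$-matrix with $\operatorname{tr}B\ge s-\Theta>s-1$. Its eigenvalues lie in the unit disc. Hence $r=s$ and $B$ is invertible. As in Lemma 2.5, $\psi=\chi B$.

Put $a_i=1-B(i,i)\ge0$, so that $\sum_ia_i\le\Theta$. Take a row $x$ attaining the defect $\delta$, and let $S=\{j:\chi(x,j)<0\}$. The sum $\sum_{j\in S}B(i,j)$ is at most $a_i$ for $i\notin S$, and at least $1-a_i$ for $i\in S$. Consequently,
$$0\le\sum_{j\in S}\psi(x,j)\le-\delta+\sum_i|\chi(x,i)|\,a_i\le-\delta+(1+\delta)\Theta.\qquad\square$$

In particular, $s-\Theta$ is an a priori lower bound for the optimum of the objective $\sum_j\max_x\psi(x,j)$ of [5]. Related constraints on diagonals and column maxima of stochastic matrices of bounded rank are studied in [11].

## 4 Conclusion

The eigenvalues of a reversible chain control the simplex structure of its dominant eigenvectors at every state.

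- The defect is at most $\theta_s+O(\theta_s^2)$, uniformly in the chain and in the number of clusters.
- The leading term is optimal for every $s\ge3$ and every prescribed tail of the spectrum with small $\theta_s$. A small gap ratio alone does not give a small defect, and pure states do not give a second order one.
- Representatives achieving the bound can be computed efficiently. One linear program achieves the explicit bound $\Theta/(1-\Theta)$.

We have not determined the best second order term. The results do not cover nonreversible chains or the greedy vertex search of [17].
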